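\documentclass{ifacconf}
\usepackage{amsmath,amssymb,natbib}
\newcommand\RE{\mathbb{R}}
\newcommand\one{\mathbf{1}}
\newcommand\Xr{X_{\mathrm{reg}}}
\newcommand\Xs{X_{\mathrm{sing}}}
\newcommand\Eo{\mathcal{E}_\omega}

\begin{document}
\begin{frontmatter}
\title{Stable linear complementarity problems realize every smooth equilibrium bifurcation of finite multiplicity, but not always robustly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear complementarity problems (LCPs) have been proposed as building blocks for the design of equilibrium bifurcations. We prove that, for every $\mu$, a single LCP stable matrix locally reproduces, along suitable continuous paths, the bifurcation diagram of every smooth germ of multiplicity at most $\mu$, with any number of states and parameters. Regular solutions stay regular, and indices are preserved up to a common sign. In corank one we obtain normal forms: an explicit stable $k\times k$ LCP is topologically equivalent to the cuspoid $A_k$, and remains so when its data are perturbed. Such robustness is impossible in general. For any matrix and any piecewise linear path, almost every translate of the path avoids the double cusp catastrophe of $xy(x^2-y^2)$ and all stable smooth singularities of sufficiently large corank.
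\end{abstract}
\end{frontmatter}

\section{Introduction}

Singularity theory offers a recipe for designing a system with prescribed equilibria: choose an organizing center, unfold it, and select a path through the unfolding \citep{gs,franci}. The recipe is written for smooth maps. Networks of ideal diodes, unilateral contacts and rectifiers are piecewise linear, and their steady states solve linear complementarity problems \citep{cottle}.

\cite{castanos} proposed to carry the recipe over to LCPs. They defined a topological equivalence and the corresponding stable matrices, classified the stable $2\times2$ matrices, and obtained a pitchfork and its perturbations from paths through a planar pleat. \cite{miranda} studied stability in any dimension and applied the theory to dynamical systems, leaving the equivalence of bifurcation diagrams for later work. Neither paper settles which smooth bifurcations can be designed in this way. The classical correspondence between LCPs and piecewise linear equations \citep{eaves} does not settle it either. Approximating a smooth equation can change its bifurcation diagram, and the matrix produced by the correspondence need not be stable.

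This paper answers the question in three parts.
\begin{itemize}
\item \emph{Existence.} Every polynomial problem over a cube of parameters, with a compact diagram and finitely many solutions for each parameter, is realized exactly by a stable LCP (Theorem~\ref{thm:real}). Consequently, one stable matrix locally realizes all smooth germs of multiplicity at most $\mu$, including their universal unfoldings (Corollary~\ref{cor:univ}).
\item \emph{Normal forms.} The fold, cusp, swallowtail, butterfly and all higher cuspoids are topologically equivalent to explicit stable LCPs of the same dimension (Theorem~\ref{thm:cusp}).
\item \emph{Obstructions.} A catastrophe in two state variables, and every stable smooth singularity of large enough corank, can be realized along a piecewise linear path only by exact tuning, whatever the size of the LCP (Theorem~\ref{thm:no}).
\end{itemize}

Section~\ref{sec:pre} fixes the notions of realization and collects the tools. Section~\ref{sec:main} proves the three results, and Section~\ref{sec:disc} lists what remains open.

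\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, $\one$ for a vector of ones, and $x^\pm=\max(\pm x,0)$. The norm $\|\cdot\|$ can be estimated row by row. A \emph{PL} map is continuous and piecewise affine with finitely many pieces. We use elementary PL topology \citep{rourke} and the following fact, which is seen by comparing values at the vertices of a common triangulation.
\begin{itemize}
\item[(P)] If $\phi_1,\phi_2$ are PL on a compact polyhedron and $\phi_1$ vanishes wherever $\phi_2$ does, then $|\phi_1|\le K|\phi_2|$ for some $K$.
\end{itemize}

\subsection{Linear complementarity problems}

The LCP $(M,q)$ asks for $z,w\in\RE^n_+$ with $w=Mz+q$ and $w^\top z=0$. In the variable $\zeta=w-z$ it reads
\[
f_M(\zeta):=\zeta^+-M\zeta^-=q .
\]
On the orthant whose negative coordinates are indexed by $\alpha$, the map $f_M$ has a matrix $M^\alpha$, with determinant $\det M_{\alpha\alpha}$. A solution $\zeta$ is \emph{regular} if $f_M$ has a local Lipschitz inverse there.

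A continuous map of $\RE^n$ that is linear on each orthant will be called \emph{orthantwise linear}. It is a homeomorphism if the determinants of its pieces are nonzero and of one sign \citep{stw}. Applied to the tangent map of $f_M$ at $\zeta$, this shows that $\zeta$ is regular when the orthants containing it have nonzero determinants of one sign.

\begin{defn}[\cite{castanos}]
Matrices $M$ and $N$ are \emph{LCP equivalent} if $f_M=\varphi\circ f_N\circ\psi$ for homeomorphisms $\varphi,\psi$ of $\RE^n$, where $\psi$ permutes the orthants. A matrix is \emph{LCP stable} if it is equivalent to all nearby matrices.
\end{defn}

\begin{lem}\label{lem:dense}
Every nonempty open subset of $\RE^{n\times n}$ contains a nonempty open set of LCP stable matrices.
\end{lem}
\begin{pf}
Apply Hardt's triviality theorem \citep[Thm.~9.3.2]{bcr} to the projection $(M,q)\mapsto M$ and the sets $\{(M,q)\mid q\in f_M(\sigma)\}$, where $\sigma$ runs over the closed faces of the orthants. The given open set contains a ball over which this family is trivial and all principal minors are nonzero. For $M,N$ in the ball, there is a homeomorphism $\varphi$ with $\varphi(f_N(\sigma))=f_M(\sigma)$ for all $\sigma$. The homeomorphisms $(f_N|_\sigma)^{-1}\circ\varphi^{-1}\circ f_M|_\sigma$ agree on common faces and define $\psi$. \qed
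\end{pf}

\subsection{Bifurcation diagrams and their realization}

The \emph{diagram} of a problem $G(x,\lambda)=0$, with $x$ and $G$ in $\RE^r$, is its solution set $X(G)$ together with the projection $\pi(x,\lambda)=\lambda$. The vector $\lambda\in\RE^d$ includes any unfolding parameters. The \emph{index} of an isolated solution is the local degree of $G(\cdot,\lambda)$. For smooth $G$, let $\Xr$ be the set of solutions with $\det D_xG\ne0$, and let $\Xs$ be the set of the others.

The \emph{multiplicity} of a smooth germ $G$ at $(0,0)$ is the dimension of the algebra of smooth germs in $x$ modulo the components of $G(\cdot,0)$. Its \emph{corank} is $\dim\ker D_xG(0,0)$.

A \emph{path} is a continuous map $\lambda\mapsto\bar q(\lambda)$, for any $d$. We write $X(M,\bar q)$ for the diagram of $f_M(\zeta)=\bar q(\lambda)$.

\begin{defn}
The pair $(M,\bar q)$ \emph{realizes} $G$ if there is a homeomorphism $X(G)\to X(M,\bar q)$ that leaves $\lambda$ unchanged. The realization is \emph{faithful} if it takes $\Xr$ to regular solutions and preserves all indices up to one common sign. For a germ $G$, the homeomorphism is between neighborhoods of one solution in each diagram.
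\end{defn}

Two map germs are \emph{topologically equivalent} if they differ by local homeomorphisms of the source and the target.

\begin{defn}
A pair $(M,\bar q)$, with $\bar q:\RE^d\to\RE^n$ PL, realizes a germ $\pi$ \emph{robustly} if, for all small $q_0\in\RE^n$, some germ of the projection $X(M,\bar q+q_0)\to\RE^d$ is topologically equivalent to $\pi$.
\end{defn}

Piecewise linear paths are the ones generated by the interconnection method of \cite{castanos}.

\subsection{Piecewise linear circuits}

A \emph{circuit} with input $x$ and output $g$ is a system
\begin{equation}\label{eq:circ}
z=(Lz+Cx+b(\lambda))^+,\qquad g=Ax+Ez+c(\lambda),
\end{equation}
where $L$ is strictly lower triangular and the \emph{biases} $b,c$ are PL. The entries of $z$ are its \emph{units}. A set $\alpha$ of units has the \emph{Jacobian}
\[
J_\alpha=A+E_{\cdot\alpha}\big((I-L)_{\alpha\alpha}\big)^{-1}C_{\alpha\cdot}.
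\]
It is \emph{admissible} at $(x,\lambda)$ if it contains every unit with positive argument and none with negative argument.

Each PL function is a maximum of minima of affine functions \citep{ovch}. We turn such formulas into circuits by
\[
\max(u,v)=u+(v-u)^+,\quad \min(u,v)=u-(u-v)^+ .
\]
An admissible set then selects, in each maximum or minimum, an argument that attains it. Its Jacobian is the derivative in $x$ of the selected affine expression.

\section{Main results}\label{sec:main}

\subsection{Realization by stable LCPs}

By Lemma~\ref{lem:dense}, a realization by a stable matrix exists as soon as a whole open set of matrices realizes the problem. The difficulty is that a perturbation of the matrix disturbs each solution differently, while all solutions share the vector $q$. We therefore give each sheet of the diagram its own copy of the equation, with its own biases.

\begin{thm}\label{thm:real}
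Let $B=[-1,1]^d$ and let $G:\RE^r\times B\to\RE^r$ be polynomial. Suppose that $X(G)$ is compact and has finite fibers over $B$. There are $n$ and a nonempty open set of LCP stable $n\times n$ matrices, each of which realizes $G$ faithfully along some path $\bar q:B\to\RE^n$. The path is PL with respect to a topological triangulation of $B$.
\end{thm}

\begin{pf}
Write $X=X(G)$. If $X$ is empty, take $n=1$, $M<0$ and $\bar q=-1$. Assume from now on that $X$ is nonempty.

\emph{Step 1: straightening the diagram.}
By Hardt's theorem and semialgebraic triangulation \citep[Ch.~9]{bcr}, we can triangulate $B$ so that, over each open simplex, $X$ is a finite disjoint union of continuous graphs, each contained in $\Xr$ or in $\Xs$. We identify $B$ with this contractible polyhedron. Each graph extends to the closed simplex, since its cluster set over a boundary point is connected and finite. Over an open face, the extension is one of the graphs over that face. After a barycentric subdivision, each closed graph is determined by its vertices. The graphs then triangulate $X$, with $\pi$ simplicial and $\Xs$ a full subcomplex.

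Let $\iota:X\to\RE^V$ be given by the barycentric coordinates. Choose continuous maps $P(x,\lambda)\in\RE^V$ and $\Xi(y,\lambda)\in\RE^r$ such that
\[
P(x,\lambda)=\iota(x,\lambda),\quad \Xi(\iota(x,\lambda),\lambda)=x\quad\text{on }X .
\]
We can make both maps locally independent of their first argument near the regular solutions. Indeed, $\pi$ is locally injective at those solutions. Thus there are pairwise disjoint closed balls in the fibers, centered at the solutions, whose radius is continuous on $X$ and positive exactly on $\Xr$. Define the maps to be constant on each ball, and apply Tietze's theorem.

Following a device of \cite{klee}, replace $G$ by
\[
(u,y)\mapsto\big(G(x,\lambda),\,y-P(x,\lambda)\big),\quad x=u+\Xi(y,\lambda).
\]
This is $G\times\mathrm{id}$ preceded by two shears, so the indices are unchanged. Its solutions are $(0,\iota(p),\pi(p))$ for $p\in X$. Returning to the original notation, we may assume that $G$ is continuous, that the complex $X$ is linearly embedded in $\RE^r\times B$, and that $D=D_xG$ is continuous and invertible near $\Xr$.

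\emph{Step 2: a PL equation with the same indices.}
Let $X_0$ be the subcomplex spanned by the regular vertices. Each simplex of $X$ is the join of a face in $\Xs$ and a face in $X_0$. Sliding along the joins gives a deformation retraction $p\mapsto\hat p$ of $\Xr$ onto $X_0$.

Fix $\varepsilon_0>0$ such that every matrix within $3\varepsilon_0$ of some $D(p)$, $p\in X_0$, is invertible. Subdivide $X_0$ finely, and extend the subdivision to $X$ by joins. For each vertex $v$ of $X_0$, let $t_v$ be its barycentric coordinate on $X$. We can arrange that
\begin{equation}\label{eq:close}
\|D(v)-D(\hat p)\|\le\varepsilon_0\quad\text{whenever }t_v(p)>0 .
\end{equation}
The function $t=\max_vt_v$ is positive exactly on $\Xr$. Consider the tube
\[
T=\{(x+y,\lambda)\mid p=(x,\lambda)\in X,\ |y|\le\delta t(p)\}.
\]
For small $\delta$, a point of $T$ determines $(p,y)$. To see this, consider the pairs $p=(x,\lambda)$, $p'=(x',\lambda)$ in $X$, omitting those with $p=p'\in\Xr$. They form a compact polyhedron, on which (P) gives $t(p)\le K|x-x'|$.

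Define a PL map on $T$ by
\begin{equation}\label{eq:H}
H_i(p,y)=\max_v\big[(D(v)y)_i+t_v(p)\big]-t(p).
\end{equation}
(If $\Xr$ is empty, put $T=X$ and $H=0$.) Take $\delta$ so small that $2\delta\max_v\|D(v)\|<1$. For $p\in\Xr$, only vertices with $t_v(p)>0$ can then attain the maximum, so
\[
|H(p,y)-D(\hat p)y|\le\varepsilon_0|y| .
\]
As maps $T\setminus X\to\RE^r\setminus\{0\}$, the maps $H$, $D(\hat p)y$, $D(p)y$ and $G$ are therefore homotopic. The last homotopy is $G(x+sy,\lambda)/s$, with $s\in[0,1]$.

Let $Y=\{|x|\le\Lambda\}\times B$, where $|x|<\Lambda$ on $T$. Triangulate $Y$ so that $T$ is a subcomplex, $X$ is a full subcomplex, and $H$ is affine on the simplices of $T$. Let $Y_0$ consist of the simplices disjoint from $X$. Homotopy extension and PL approximation give a PL map $F:Y_0\to\RE^r\setminus\{0\}$ that is homotopic to $G$ and equals $H$ on $Y_0\cap T$.

Extend $F$ by zero on $X$ and linearly along joins. Then $F=H$ on $T$, and the zero set of $F$ is $X$. Since $Y\setminus X$ deformation retracts onto $Y_0$, the maps $F$ and $G$ have the same indices.

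Because $B$ is contractible, $F$ extends without zeros over $\Lambda\le|x|\le2\Lambda$, so as to be independent of $\lambda$ on $|x|=2\Lambda$. Extend it further by positive homogeneity. Now $F$ is PL on $\RE^r\times B$, and $|F|$ grows linearly in $|x|$.

\emph{Step 3: one circuit for each sheet.}
We cover $X$ by compact polyhedra $X_1,\dots,X_N$. Each $X_a$ will lie in the graph of a PL map $p_a:B\to\RE^r$ and will have a circuit $\Gamma_a$, with output $F$ everywhere, such that
\begin{equation}\label{eq:sheet}
\|J_\alpha-D(\hat p)\|\le\varepsilon_0
\end{equation}
whenever $p\in X_a\cap\Xr$ and $\alpha$ is admissible for $\Gamma_a$ at $p$.

To cover $\Xs$, use its closed simplices and any circuit for $F$. To cover $\Xr$, use for each vertex $v$ of $X_0$ the part of its closed star on which $t_v=t$. The map $\pi$ is injective near $v$, hence on the closed star by linearity. Let $p_v$ be a PL extension of the corresponding section. The open star has an open image in $B$. Thus $t_v$, read through this section and extended by zero, is a PL function $\bar t_v$ on $B$. Put
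\[
\chi_v=\big(\delta\bar t_v(\lambda)-|x-p_v(\lambda)|\big)^+\one .
\]
Let $H^v$ be the formula \eqref{eq:H} with $y=x-p_v(\lambda)$, the functions of $p$ being read through the section and extended to PL functions on $B$. We have $H^v=F$ wherever $\chi_v\ne0$. Hence the identity
\[
F=\max\big(F-\chi_v,\ \min(H^v,F+\chi_v)\big)
\]
holds everywhere, and we take its right-hand side as the circuit. At a regular point of the sheet, $\chi_v>0$, so every admissible set selects $H^v$. Now \eqref{eq:sheet} follows from \eqref{eq:close}, row by row.

\emph{Step 4: retuning after a perturbation.}
Choose PL functions $\kappa_a\ge0$ on $B$ with zero sets $\pi(X_a)$, and put
\[
\rho_a=|x-p_a(\lambda)|+\kappa_a(\lambda),\qquad \rho=\min_a\rho_a .
\]
The zero set of $\rho_a$ is $X_a$. By (P) and the growth of $F$, we have $\rho\le K_0|F|$ for some $K_0$. Fix circuits for the $\rho_a$. Choose $\eta>0$ so that $3\eta K_0\le1$ and all Jacobians of $\eta\rho_a\one$ have norm at most $\varepsilon_0$.

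Build the \emph{blocks} $\Phi_a=\Gamma_a-\eta\rho_a\one$ on disjoint sets of units, and take their componentwise maximum by
\[
y_1=\Phi_1,\qquad y_a=y_{a-1}+(\Phi_a-y_{a-1})^+ .
\]
This is a circuit \eqref{eq:circ} with output $y_N$. Now perturb $L,C,A,E$ by arbitrary matrices of norm at most $\varepsilon$, and add a vector $\theta$ to the biases. The perturbed $L$ need not be triangular. For small $\varepsilon$, however, it is a contraction in a fixed weighted maximum norm, and $I-L$ has positive principal minors. So \eqref{eq:circ} has a unique solution $z(x,\lambda,\theta)$, uniformly Lipschitz in $(x,\theta)$. Let $g$ be the output.

The new system is the old one with a disturbance $e_j(x,z)+\theta_j$ added to each unit's argument and to each output. Here $e_j$ is a linear form of norm $O(\varepsilon)$. A disturbance of the units $(\Phi_a-y_{a-1})^+$ acts on $g$ as a disturbance of the output of $\Phi_a$. A disturbance of $y_N$ acts as the same disturbance of the outputs of all blocks. After this invertible linear change of the disturbances, each one belongs to a single block, and $g$ is the exact maximum of the disturbed blocks.

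We require the disturbances of block $a$ to vanish at $x=p_a(\lambda)$:
\[
\theta_j=-e_j\big(p_a(\lambda),z(p_a(\lambda),\lambda,\theta)\big),\quad j\text{ in block }a .
\]
For small $\varepsilon$, the right-hand side is a uniform contraction in $\theta$. Its fixed point $\theta(\lambda)$ is continuous, and it is PL because PL equations define its graph. With this choice, the disturbances of block $a$ are $O(\varepsilon)|x-p_a(\lambda)|$, uniformly in $(x,\lambda)$. For small $\varepsilon$, the output of the block is thus within $\eta\rho_a/2$ of $\Phi_a$. Consequently,
\[
F_i-\tfrac32\eta\rho\le g_i\le F_i-\tfrac12\eta\rho,\qquad |g-F|\le\tfrac12|F| .
\]
So $g$ has the zero set $X$ and the same indices as $F$.

Let $p\in\Xr$, and let $\alpha$ be admissible at $p$ for the new system. Blocks with $\rho_a(p)>0$ have negative outputs, so $\alpha$ selects only blocks with $p\in X_a$. These blocks are undisturbed at $p$. By \eqref{eq:sheet} and the choice of $\eta$, the Jacobian of $\alpha$ formed with the old matrices is within $2\varepsilon_0$ of $D(\hat p)$. For small $\varepsilon$, the new Jacobian is within $3\varepsilon_0$. All admissible Jacobians at $p$ therefore have nonzero determinants of one sign.

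\emph{Step 5: elimination of $x$.}
Keep only the perturbations for which $A$ is invertible. With the perturbed matrices and retuned biases, set
\[
M=I-L+CA^{-1}E,\qquad \bar q=CA^{-1}c-b .
\]
Substituting $x=-A^{-1}(Ez+c)$ shows that \eqref{eq:circ} with $g=0$ is the LCP $(M,\bar q(\lambda))$. This gives the homeomorphism of diagrams.

The orthants containing a solution correspond to its admissible sets, and Schur's formula gives
\[
\det A\,\det M_{\alpha\alpha}=\det(I-L)_{\alpha\alpha}\,\det J_\alpha .
\]
Hence $\Xr$ is sent to regular solutions. For the indices, consider
\[
(\zeta,x)\mapsto\big(f_{I-L}(\zeta)+Cx+b,\ Ax+E\zeta^-+c\big).
\]
Since $f_{I-L}$ is an orientation preserving homeomorphism, eliminating $\zeta$ shows that this map has the indices of $g$. Eliminating $x$ shows that it has those of $f_M-\bar q$, multiplied by the sign of $\det A$.

The realization is therefore faithful. As $L$ varies, $M$ covers an open set, and Lemma~\ref{lem:dense} completes the proof. \qed
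\end{pf}

\begin{cor}\label{cor:univ}
For every $\mu\ge1$ there is an LCP stable matrix $M$ with the following property. Every smooth germ $G(x,\lambda)$ of multiplicity at most $\mu$, with any number of states and parameters, is faithfully realized by $(M,\bar q)$ for some path $\bar q$.
\end{cor}
\begin{pf}
Consider the family on $\RE^\mu$
\[
P_i(x,u)=x_i^{\mu+1}+\sum_{\deg x^\gamma\le\mu}u_{i\gamma}x^\gamma,\qquad |u|\le1 .
\]
Its complex solutions are uniformly bounded, and hence finite in number for each $u$. Theorem~\ref{thm:real} gives a faithful realization $(M,\bar q_P)$.

The corank of $G$ is less than $\mu$. By Lyapunov--Schmidt reduction and the addition of trivial equations, we may assume that $r=\mu$. Let $\mathcal I$ be the ideal of $G_0=G(\cdot,0)$ and $\mathfrak m$ the maximal ideal, so that $\mathfrak m^\mu\subseteq\mathcal I$. After multiplying $G$ by a small constant, the Taylor coefficients $u^0$ of $G_0$ up to order $\mu$ satisfy $|u^0|<1$. The components of $P(\cdot,u^0)-G_0$ lie in $\mathfrak m\mathcal I$, so $P(\cdot,u^0)$ is $G_0$ multiplied by an invertible matrix function.

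The monomials $x^\gamma$ span the local algebra, so $P$ is a contact versal unfolding at $(0,u^0)$. The versality theorem \citep{martinet} gives
\[
G(x,\lambda)=U(x,\lambda)\,P\big(h(x,\lambda),u(\lambda)\big),
\]
with $U,h,u$ smooth, $U$ invertible, and $h(\cdot,\lambda)$ a local diffeomorphism. Take $\bar q=\bar q_P\circ u$. \qed
\end{pf}

\subsection{Normal forms for the cuspoids}

The \emph{cuspoid} $A_k$ is the projection onto $a\in\RE^k$ of the solution set of
\begin{equation}\label{eq:Ak}
x^{k+1}+a_{k-1}x^{k-1}+\dots+a_1x+a_0=0 .
\end{equation}
This set is a copy of $\RE^k$. The LCP counterpart of $A_k$ will be the $k\times k$ matrix
\[
M_k=I+\one\begin{bmatrix}-2&4&\cdots&(-2)^k\end{bmatrix}.
\]
For $\alpha\subseteq\{1,\dots,k\}$, put $\epsilon_\alpha=(-1)^{\max\alpha}$, with $\epsilon_\emptyset=1$. For $\beta\in\RE^k$ with $\beta_k=0$, put $\alpha(\tau)=\{j\mid\beta_j<\tau\}$.

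\begin{prop}\label{prop:zig}
The matrix $M_k$ is LCP stable. For every $M$ near $M_k$, global homeomorphisms of the source and target turn $f_M$ into
\begin{equation}\label{eq:zig}
(\beta,\tau)\mapsto\Big(\beta,\int_0^\tau\epsilon_{\alpha(\sigma)}\,d\sigma\Big).
\end{equation}
\end{prop}
\begin{pf}
For $M=M_k$, the number $\det M^\alpha=1+\sum_{j\in\alpha}(-2)^j$ has sign $\epsilon_\alpha$, and $M^\alpha\one=(\det M^\alpha)\one$. For all nearby $M$, it follows that $\det M^\alpha$ has sign $\epsilon_\alpha$ and that $v_\alpha=\epsilon_\alpha(M^\alpha)^{-1}\one$ has positive entries.

Move through the orthant $\alpha$ with velocity $-v_\alpha$. Each point lies on a unique trajectory, and each trajectory crosses the hyperplane $\zeta_j=0$ once, at a time $\beta_j$. Normalize time by $\beta_k=0$. Conversely, each $\beta$ determines the trajectory
\[
\zeta_j(\tau)=-\int_{\beta_j}^\tau(v_{\alpha(\sigma)})_j\,d\sigma .
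\]
By invariance of domain, $(\beta,\tau)$ are global coordinates on the source.

The map $(\zeta,y)\mapsto f_M(\zeta)-y\one$ on $\{\zeta_k=0\}\times\RE$ is orthantwise linear. By Cramer's rule, its determinants are $-|\det M^\alpha|(v_\alpha)_k<0$, so it is a homeomorphism. Thus $q=f_M(\zeta(0))-y\one$ defines global coordinates $(\beta,y)$ on the target.

Along a trajectory, $f_M$ has velocity $-\epsilon_\alpha\one$, which gives \eqref{eq:zig}. The sign of $\zeta_j$ is that of $\beta_j-\tau$. Neither the map nor the orthants depend on $M$ in these coordinates, so $M_k$ is stable. \qed
\end{pf}

We next assign multiplicities to the solutions of \eqref{eq:zig}. These are the roots of $g(\tau)=y-\int_0^\tau\epsilon_{\alpha(\sigma)}d\sigma$. Put $\gamma_j=\min_{i\ge j}\beta_i$, with $\gamma_0=-\infty$ and $\gamma_{k+1}=+\infty$. On $(\gamma_j,\gamma_{j+1})$, the slope of $g$ is $-(-1)^j$. Define
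\[
h_j=(-1)^jg(\gamma_j),\quad s_1=h_1,\quad s_{j+1}=\gamma_{j+1}-\beta_j-h_j .
\]
Since $\gamma_{j+1}-\gamma_j=(\gamma_{j+1}-\beta_j)^+$, we obtain
\begin{equation}\label{eq:rec}
h_{j+1}=\max(s_{j+1},-h_j).
\end{equation}
Hence $(\beta,y)\mapsto s\in\RE^k$ is a positively homogeneous homeomorphism. Set $s_0=s_{k+1}=h_0=h_{k+1}=+\infty$.

A \emph{gap} of a sign vector is a pair $i<i'$ of consecutive positive positions. List $i$, the zero positions between $i$ and $i'$, and $i'$, in increasing order. Let $\nu(i,i')$ be the number of changes of parity in this list.

For a gap of $s$, the function $g$ has exactly one root in $(\gamma_i,\gamma_{i'})$ if $\nu(i,i')\ge1$, and none otherwise. Indeed, by \eqref{eq:rec}, the values $g(\gamma_l)$ keep the sign $(-1)^i$ until the first $j\not\equiv i\pmod 2$ with $s_j\ge0$. Such a $j\le i'$ exists exactly when $\nu\ge1$. If $j=i'$, the sign changes once. If $j<i'$, then $h_j=\dots=h_{i'-1}=0$. The points $\gamma_j,\dots,\gamma_{i'-1}$ then coincide, since the slopes are nonzero.

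We give this root the \emph{multiplicity} $\nu(i,i')$. As for polynomials, the following holds.
\begin{itemize}
\item[(M)] Under a small change of parameters, a root of multiplicity $\nu$ splits into nearby roots whose total multiplicity is at most $\nu$ and has the parity of $\nu$. No other roots appear.
\end{itemize}
The reason is that the nonzero signs of $s$ persist, so the list above is replaced by a sublist with the same ends.

To compare the two systems of roots we need a family of simplicial complexes. Let $n\ge1$, let $0\le m\le n$ with $m\equiv n\pmod2$, and let $m\in\Omega\subseteq\{0,\dots,m\}$. A \emph{word} is a sign vector $(\sigma_0,\dots,\sigma_n)$, with $\sigma_0=\sigma_n=+$, whose positive positions carry labels $w_j\equiv j\pmod2$. We require $w_0=0$, $w_n=m$, $w_j\in\Omega$ for $j>0$, and
\[
0\le w_{i'}-w_i\le\nu(i,i')\quad\text{for every gap}.
\]
The word is \emph{exact} if all the upper bounds are attained and every element of $\Omega$ is a label.

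The \emph{vertices} of a word are $j^-$ for $\sigma_j=-$, and $(j,w_j)$ for $\sigma_j=+$, where $0<j<n$. Replacing one of these signs by zero gives another word. The words therefore form a simplicial complex $\Delta(n,m,\Omega)$. The next proof follows the idea of the vertex decomposition of subword complexes \citep{km}.

\begin{lem}\label{lem:ball}
Let $e$ be the cardinality of $\{1,\dots,m-1\}\setminus\Omega$. Then $\Delta(n,m,\Omega)$ is a PL ball of dimension $n-2-e$, or the empty simplex when this number is $-1$. If $0\in\Omega$, no exact face of codimension one lies on its boundary.
\end{lem}
\begin{pf}
A gap contains at least one zero for each integer that its labels skip. So every word has at least $e$ zeros. If it has exactly $e$, it is exact, and the parities alternate in the list of each gap containing a zero.

If $m=n$, no sign is negative and $w_j=j$, so the complex is a simplex. If $m=0$, it is the join of a point for each odd position and a pair of points for each even interior position. For $0<m<n$ we use induction on $n$, shifting positions and labels where needed.

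The link of the vertex $1^-$ is
\[
\Delta_1=Q*\Delta(n-2,m,\Omega),
\]
where $Q$ consists of the point $2^-$ and, if $0\in\Omega$, the point $(2,0)$. The words with $\sigma_1=0$ and no interior label $0$ form the ball
\[
\Delta_2=\Delta\big(n-1,m-1,(\Omega\setminus\{0\})-1\big).
\]
Put $\Delta_2'=(1,1)*\Delta_2$ if $1\in\Omega$, and $\Delta_2'=\Delta_2$ otherwise. A word with $\sigma_1=0$ and an interior label $0$ lies in $\Delta_1$. The whole complex is therefore the union of $1^-*\Delta_1$ and $\Delta_2'$, which are balls of dimension $n-2-e$. Their intersection is the ball
\[
\Delta_{12}=2^-*\Delta(n-2,m,\Omega\setminus\{0\}),
\]
of one dimension less. It lies on the boundary of $1^-*\Delta_1$, and on that of $\Delta_2'$ if $1\in\Omega$.

Suppose that $1\notin\Omega$, and take a facet of $\Delta_{12}$. In each gap containing a zero, the parities alternate, except that position $1$ and the next zero position $j$ are both odd. Making a zero positive would force a label outside $\Omega$. Making a zero other than $1$ or $j$ negative would lower $\nu$ below the increment of the labels. So the only facet of $\Delta_2$ containing ours is obtained by adding $j^-$. Again $\Delta_{12}$ lies on the boundary of $\Delta_2'$. Two PL balls glued along a boundary ball of codimension one form a ball \citep{rourke}.

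Finally, let $0\in\Omega$ and consider an exact word with $e+1$ zeros. Some gap lists two consecutive positions of equal parity, at least one of which is a zero. If both are zeros, either can be made negative. Otherwise, the zero can be made negative, or positive with the label of its neighbor. In both cases the word lies in two facets. \qed
\end{pf}

\begin{thm}\label{thm:cusp}
For every $k\ge1$ and every $M$ sufficiently close to $M_k$, there are homeomorphisms $\varphi,\psi$ of $\RE^k$, fixing the origin, such that $f_M=\varphi\circ A_k\circ\psi$. In particular, $(M,\mathrm{id})$ realizes $A_k$ robustly.
\end{thm}
\begin{pf}
We compare the models \eqref{eq:Ak} and \eqref{eq:zig}. Both are cones under scaling of the roots, and in both the fiber over the origin is a single point. It suffices to construct the equivalence over the spheres $\sum|a_j|=1$ and $\sum|s_j|=1$.

The \emph{pattern} of a parameter is the ordered list $\omega=(\omega_1,\dots,\omega_l)$ of the multiplicities of its real roots. Its \emph{codimension} is $\sum(\omega_i-1)$. The sum $m=\sum\omega_i$ satisfies $m\le k+1$ and $m\equiv k+1\pmod2$, and $\omega\neq(k+1)$ on the spheres. For polynomials, patterns give a known cell decomposition; see \cite{ksw}.

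In either model, let $\Eo$ consist of a parameter on the sphere together with numbers $\tau_1\le\dots\le\tau_l$, such that the divisor of real roots minus $\sum\omega_i[\tau_i]$ is nonnegative and even. This space is compact by (M). Let $\Eo^\circ$ be the part where the $\tau_i$ are distinct and the difference is zero. It corresponds bijectively to the parameters of pattern $\omega$. Its complement is closed, and is the part of $\Eo$ lying over patterns of larger codimension.

For polynomials, a point of $\Eo$ is a factorization $\prod(x-\tau_i)^{\omega_i}R(x)$ with $R$ monic and nonnegative. Before restricting to the sphere, use as coordinates $\tau_1$, the differences $\tau_{i+1}-\tau_i\ge0$ and, when $\deg R>0$, the number $\min R\ge0$ and the intermediate coefficients of $R$. The vanishing of the coefficient of $x^k$ eliminates $\tau_1$, or one coefficient if $l=0$. The result is a product of lines and at least one half-line, on which scaling acts with positive weights. Hence $\Eo$ is a closed ball of dimension $k-1-\sum(\omega_i-1)$, with interior $\Eo^\circ$.

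For \eqref{eq:zig}, let $\Omega$ be the set of partial sums of $\omega$, including $0$. Label each positive position $j$ of $s$ by the sum of the $\omega_i$ with $\tau_i<\gamma_j$. This label is locally constant, because $g(\gamma_j)\ne0$. Taking the $|s_j|$ as barycentric coordinates gives a homeomorphism from $\Eo$ onto $\Delta(k+1,m,\Omega)$, under which $\Eo^\circ$ corresponds to the exact words. By Lemma~\ref{lem:ball}, $\Eo$ is a ball of the same dimension as before, and its boundary is contained in $\Eo\setminus\Eo^\circ$.

We now use descending induction on the codimension, starting from the empty set. Suppose that homeomorphisms of parameters and of roots have been defined over the patterns of codimension greater than $c$, and that they preserve order and multiplicity. For $\omega$ of codimension $c$, they induce a homeomorphism between the two sets $\Eo\setminus\Eo^\circ$.

For polynomials this set is the boundary sphere. In the second model it is therefore a sphere that contains the boundary sphere, of the same dimension. The two coincide by invariance of domain. So the homeomorphism extends radially to the balls. This defines the maps over pattern $\omega$, with the $i$-th root sent to the $i$-th root.

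The parameters of codimension at least $c$ form a quotient of the disjoint union of the previous parameter set and the compact spaces $\Eo$. The same holds for the roots, with $\Eo\times\{1,\dots,l\}$. The extended maps are thus continuous bijections of compact spaces. At $c=0$ they give the required equivalence. \qed
\end{pf}

\begin{cor}
Every smooth germ of corank one and multiplicity $k+1$, with any number of parameters, is faithfully realized by $(M_k,\bar q)$ for some path with $\bar q(0)=0$.
\end{cor}
\begin{pf}
Lyapunov--Schmidt reduction, the Malgrange preparation theorem and a translation of $x$ bring the problem to the form \eqref{eq:Ak}, with $a=a(\lambda)$. Take $\bar q=\varphi\circ a$. The homeomorphisms preserve indices up to a common sign, and a PL local homeomorphism has a Lipschitz inverse. \qed
\end{pf}

\begin{exmp}
The cusp and the swallowtail have the normal forms
\[
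M_2=\begin{bmatrix}-1&4\\-2&5\end{bmatrix},\qquad
M_3=\begin{bmatrix}-1&4&-8\\-2&5&-8\\-2&4&-7\end{bmatrix}.
\]
The hysteresis, pitchfork and winged cusp all have multiplicity three. Their entire universal unfoldings are thus realized by paths through $M_2$.
\end{exmp}

\subsection{Singularities with no robust realization}

One might hope to obtain robustness by adding complementarity pairs, or by adding corners to the path. The next two lemmas give a limit that is independent of both.

\begin{lem}\label{lem:gen}
Let $M\in\RE^{n\times n}$ be arbitrary and let $\bar q:\RE^d\to\RE^n$ be PL. For $q_0$ outside finitely many affine hyperplanes, every germ of $X(M,\bar q+q_0)\to\RE^d$ is topologically equivalent to the germ at $0$ of an orthantwise linear map of $\RE^d$, in which at most $n$ variables enter nonlinearly.
\end{lem}
\begin{pf}
Subdivide $\RE^d$ into cells on which $\bar q$ is affine. The map $f_M(\zeta)-\bar q(\lambda)$ is affine on the product of a relatively open orthant face and a relatively open cell. Whenever it is not a submersion there, exclude a hyperplane containing its image.

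At a solution, take local coordinates $\zeta=(u,\xi)$ and $\lambda=(s,t)$, with $u$ along the face and $s$ along the cell. The equation becomes
\[
L_1u+L_2s=h(t)-g(\xi),
\]
where $g$ is linear on each orthant, $h$ is PL, and $[L_1\ L_2]$ is onto. Let $(R_1,R_2)$ be a right inverse. The solutions are
\[
(u,s)=(R_1,R_2)(h(t)-g(\xi))+(\kappa_1,\kappa_2),
\]
with $\kappa\in\ker[L_1\ L_2]$. In the $d$ coordinates $(\xi,\kappa,t)$, the projection is $(R_2h(t)-R_2g(\xi)+\kappa_2,\,t)$. A shear of the target removes $R_2h(t)$. \qed
\end{pf}

\begin{rem}
The size $k$ in Theorem~\ref{thm:cusp} is minimal for a robust realization. If $n<k$, the lemma would make the topological type of $A_k$ constant along a curve through the origin. But the origin is the only point whose every neighborhood contains $k+1$ points with the same image.
\end{rem}

Call a subset of the source of a map \emph{intrinsic} if membership depends only on the topological type of the germ at the point.

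\begin{lem}\label{lem:vert}
Consider an orthantwise linear map restricted to an open subset of $\RE^d$. Let $Z,Z'$ be disjoint intrinsic sets. Suppose that $Z$ is a nonempty topological manifold of dimension $d-m$, and that $Z\cup Z'$ is closed near $Z$. Then some point of $Z$ has arbitrarily small neighborhoods $U$ with
\[
U\cap Z'\cong\mathcal K\times\RE^{d-m+1},
\]
where $\mathcal K$ is a simplicial complex with at most $2m$ vertices.
\end{lem}
\begin{pf}
Germs at points of the same open orthant face differ by translations. Intrinsic sets are therefore unions of such faces, within the given open set. The set $Z$ contains a face of dimension $d-m$ and no larger one. Near a point of this face, all other faces are larger. They correspond to the simplices on the boundary of the $m$-dimensional cross-polytope, which has $2m$ vertices. By closedness, those in $Z'$ form a subcomplex $\mathcal K$. \qed
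\end{pf}

We also need a lower bound on numbers of vertices. Superpolynomial bounds for triangulations of projective spaces are due to \cite{frick}. We prove the crude version for double covers that is needed here, using Maurey's sampling argument and the exponential shifts of \cite{mpx}. A map is \emph{odd} if it intertwines the deck transformation and the antipodal map.

\begin{lem}\label{lem:cover}
Suppose that a simplicial complex with $N\ge2$ vertices has a double cover that receives an odd map from $S^{c-1}$. Then $c=O(\log^4N)$, with an absolute constant.
\end{lem}
\begin{pf}
Denote the lifts of the vertices by $\pm v_i$. For a vertex $u$ of the cover, put $a_i(u)=\pm1$ if $u$ shares a simplex with $\pm v_i$, and $a_i(u)=0$ otherwise. Both signs cannot occur, by unique lifting of edges. The linear extension $a$ is an odd map to $\RE^N$ with $|a|=1$ everywhere.

Let $\beta=2\log(8N)$ and $\gamma=1/(4\beta)$. Sample vertices according to barycentric coordinates. Hoeffding's inequality shows that each value of $a$ is within $\gamma/5$ of an average of $O(\gamma^{-2}\log N)$ vectors $a(u)$. Hence the image of $a$ contains a $2\gamma/5$-net $\mathcal N$ with $\log\#\mathcal N=O(\log^4N)$.

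For independent exponential variables $\xi_i$ of rate $\beta$, put
\[
h(a)=\max_i(\xi_i+a_i)-\max_i(\xi_i-a_i).
\]
This function is odd and $2$-Lipschitz. Fix $a\in\mathcal N$. We have $\Pr(\xi_i\ge t+\gamma)\ge e^{-1/4}\Pr(\xi_i\ge t)$ for all real $t$. So the largest of the numbers $\xi_i+|a_i|$ exceeds the others by at least $\gamma$ with probability at least $e^{-1/4}$. With probability at least $7/8$, all $\xi_i\le1/2$, and the winning index then has $|a_i|\ge1/2$. Thus $|h(a)|\ge\gamma$ with probability greater than $1/2$.

By a union bound, there are $O(\log^4N)$ such functions, one of which has modulus at least $\gamma$ at each point of $\mathcal N$. They have no common zero on the image of $a$. The Borsuk--Ulam theorem gives the claim. \qed
\end{pf}

The \emph{catastrophe map} of a family of potentials $V(x,\lambda)$ is the projection of the diagram of $\nabla_xV=0$.

\begin{thm}\label{thm:no}
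There is an absolute constant $c_0$ with the following property. Let $\pi$ be either
\begin{itemize}
\item[(i)] the germ of the catastrophe map of a versal unfolding of the double cusp $xy(x^2-y^2)$, or
\item[(ii)] a $C^\infty$-stable germ $(\RE^d,0)\to(\RE^d,0)$ of corank at least $c_0$.
\end{itemize}
For every square matrix $M$, every PL path $\bar q$, and every $q_0$ outside finitely many affine hyperplanes, no germ of the projection of $X(M,\bar q+q_0)$ is topologically equivalent to $\pi$. In particular, $\pi$ has no robust realization, and it is not topologically equivalent to a germ of any $f_M$.
\end{thm}
\begin{pf}
By Lemma~\ref{lem:gen}, it suffices to show that $\pi$ is not equivalent to an orthantwise linear germ. Suppose that it is. We use standard facts on versal unfoldings, stable germs and simple singularities from \cite{arnold}.

\emph{Case (i).} Any two versal unfoldings become equivalent when idle parameters are added, and adding them preserves our supposition. We may therefore use the family of all polynomials of degree at most four without constant term, possibly with idle parameters. Coordinates on the source of $\pi$ are the critical point, the homogeneous Taylor terms $V_2,V_3,V_4$ at that point, and the idle parameters. Near the base point the family is versal, and $V_4$ has four distinct real linear factors.

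The set $Z=\{V_2=V_3=0\}$ has codimension $7$. On $Z$, the gradient has index $-3$. Off $Z$, one of its components has order at most two, and hence at most four zeros on a small circle. The index then has modulus at most two. Since the index is the local degree of $\pi$ up to sign, $Z$ is intrinsic.

Let $Z'$ consist of the points outside $Z$ whose every neighborhood contains seven points with the same image. It is intrinsic, $Z\cup Z'$ is closed, and its points have Milnor number at least $7$.

Critical points of types $A_7$ and $E_7$ belong to $Z'$. This is clear for $\pm x^8\pm y^2$. For $E_7$, the curve
\[
(x-\varepsilon')(x^2+y^3-\varepsilon y^2)=0,\qquad 0<\varepsilon'\ll\varepsilon^{3/2},
\]
has four nodes and three bounded regions, which give seven critical points. Both singularities are simple. Near such a point, $Z'$ is therefore the manifold of codimension $6$ formed by the points of the same type.

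The scaling $(V_2,V_3)\mapsto(\theta^2V_2,\theta V_3)$, $\theta>0$, preserves the type. For each $V_4$ we exhibit sixteen of its orbits in $Z'$.

First, for each of the four linear factors $\ell$ of $V_4$, the polynomials $V_4\pm\ell^3$ have type $E_7$. This gives eight orbits.

Second, there are two ways to split the four zero lines of $V_4$ into two pairs of adjacent lines. Each gives a factorization into two simultaneously diagonalizable quadratic forms. In suitable coordinates,
\[
V_4=\epsilon(x^2-y^2)(x^2-by^2),\quad \epsilon=\pm1,\ 0<b\ne1 .
\]
For $\theta=\pm1$, the polynomial
\[
\epsilon(x^2-y^2+\theta y)(x^2-by^2+\theta y)
\]
has two smooth branches with intersection multiplicity four, so it has type $A_7$. Exchanging the roles of the axes gives two more orbits, and the other splitting gives four more. These eight orbits are distinct. Indeed, for $V_4=xy(x^2-y^2)$ the kernels of $V_2$ are the four bisectors of adjacent zero lines, and the two orbits with a common kernel differ in the sign of $V_3$.

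As the other coordinates vary, the orbits sweep out sixteen disjoint manifolds of codimension $6$. Each is closed in the complement of $Z$, is open in $Z'$, and accumulates at every point of $Z$. So $U\cap Z'$ has at least $16$ components for every small neighborhood $U$ of a point of $Z$. Lemma~\ref{lem:vert} allows at most $2\cdot7=14$, a contradiction.

\emph{Case (ii).} The differential of a stable germ is transverse to the rank strata. Near a point of corank $c$, the partition of the source by corank is thus diffeomorphic to that of $\RE^{c\times c}\times\RE^{d-c^2}$ by the corank of the matrix.

The Jacobian determinant takes both signs near every singular point, so $\pi$ is not locally injective there. Hence the singular set is intrinsic. Its local complement has the homotopy type of $GL_c(\RE)$, whose top homology modulo two is in degree $c(c-1)/2$. The corank is therefore intrinsic as well.

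Let $c\ge2$ be the corank at the origin. Apply Lemma~\ref{lem:vert} to the sets $Z$ and $Z'$ of corank $c$ and $c-1$. The resulting complex $\mathcal K$ has at most $2c^2$ vertices. In the smooth chart, $Z'$ consists of the matrices of rank one. Choosing a unit vector in the image of the matrix defines a double cover of $U\cap Z'$, and hence of $\mathcal K$. For small $\varepsilon$, the map $v\mapsto(\varepsilon vv^\top,v)$ is an odd map from $S^{c-1}$ into this cover. Lemma~\ref{lem:cover} gives $c=O(\log^4(2c^2))$, which fails for large $c$. \qed
\end{pf}

\section{Discussion and future directions}\label{sec:disc}

Stable LCPs reproduce every smooth equilibrium bifurcation germ of finite multiplicity. This includes the singularities of Theorem~\ref{thm:no}, so stability of the matrix and robustness of the designed singularity are different requirements. The two can be met together for every cuspoid. For the double cusp they cannot, because sixteen strata meet where the orthants have room for fourteen. This obstruction also applies to symmetric matrices, for which translating the path preserves the gradient structure.

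Several questions remain. We have not estimated the size of the matrix in Corollary~\ref{cor:univ}, nor found the least possible $c_0$. The cuspoids are simple singularities and the double cusp is not, which suggests asking whether the catastrophes of types $D$ and $E$ have LCP normal forms. Finally, our results concern equilibria and their indices. Prescribing the dynamics around those equilibria in a linear complementarity system is a separate problem.

\end{document}
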